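\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{corollary}{\textbf{Corollary}}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\tau_{\mathrm{lo}}}
\newcommand{\hi}{\tau_{\mathrm{hi}}}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Solving Markov Decision Processes in Strongly Polynomial Time by Occupancy Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known polynomial bounds for solving a Markov decision process (MDP), by actor-critic methods or by any other method, grow with the horizon or with the bit length of the data. Whether this dependence can be removed is a long-standing open problem. We show that it can. We give a deterministic algorithm that finds an exactly optimal policy of any discounted MDP with $m$ state-action pairs in $m^{O(1)}$ arithmetic operations, whatever the discount factor, the transition probabilities and the rewards. The algorithm uses polynomial space on rational data, so it is strongly polynomial. Its actor predicts how often near-optimal policies use each action, at an accuracy that may be arbitrarily finer than the current one. Its critic checks the prediction, and only $O(m^2)$ corrections are ever needed. As a consequence, Blackwell-optimal policies, average-reward optimal policies of multichain MDPs, and optimal reachability policies can also be found in strongly polynomial time.
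\end{abstract}

\begin{IEEEkeywords}
Acceleration, actor-critic algorithms, Markov decision processes, strongly polynomial algorithms.
\end{IEEEkeywords}

\section{Introduction}
The basic task of reinforcement learning is to find an optimal policy of a Markov decision process (MDP). Actor-critic (AC) algorithms approach it by alternating between proposing a behavior and evaluating it \cite{Konda}, and much effort has gone into making them faster. Dong \emph{et al.} \cite{Dong} add heavy-ball momentum to a linear critic and obtain an $O(\epsilon^{-2})$ iteration bound for approximate stationarity. For finite MDPs, the sample complexity $\epsilon^{-2}$ has since been reached for global optimality \cite{Kumar,Hamza}. All these bounds deteriorate as the discount factor $\gamma$ tends to one, that is, as the horizon $H=1/(1-\gamma)$ grows.

This raises the question of how far acceleration can go. In its sharpest form, the question concerns a known finite model with $n$ states and $m$ state-action pairs. Can an exactly optimal policy be found with a number of operations that is polynomial in $m$ alone? Such an algorithm is called \emph{strongly polynomial}, and its existence has been open for decades \cite{Littman,Ye11,Post}. Earlier approaches fall into three groups: policy iteration methods, interior point methods, and combinatorial methods.

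Policy iteration is the AC algorithm with an exact critic and a greedy actor. It stops after $O(mH\log H)$ iterations \cite{Ye11,Scherrer}, which is strongly polynomial for each fixed $\gamma$. When $\gamma$ is part of the input, it can take exponentially many iterations \cite{Fearnley,Hollanders}.

Interior point methods work on the linear program (LP) of the MDP. Building on \cite{Vavasis}, Ye \cite{Ye05} obtained a bound that is polynomial in $m$ and $\log H$; see \cite{Graur} for recent work on faster exact algorithms. The number of iterations that path following needs is governed by the straight line complexity of the LP \cite{ADLNV}. Kaul and V\'egh \cite{Kaul} recently proved that this quantity can be exponential for MDPs. Hence, following the central path cannot remove the dependence on $H$.

Combinatorial methods give strongly polynomial bounds when the transitions are deterministic \cite{PT,Post}. The LP then has two variables per inequality, and all such LPs are now known to be solvable in strongly polynomial time \cite{DKNOV}. For general transitions, the best bounds known to us that depend only on $n$ and $m$ are the subexponential bounds of randomized pivoting \cite{Kalai,MSW}.

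\textbf{Contributions.}~We answer the question affirmatively with an extrapolated advantage actor-critic (E-A2C) algorithm. Like a momentum method, it assumes that the trend seen so far will continue. It extrapolates along a nonlinear curve and searches for a point where that assumption fails.
\begin{itemize}
\item We prove that E-A2C solves every discounted MDP in strongly polynomial time (Theorem~\ref{thm:main}). The result extends to Blackwell optimality and to the undiscounted criteria (Corollary~\ref{cor}).
\item We show that $n$ rounds of widest-path computations determine, up to a factor $m^{O(n)}$, the largest occupancy of every action under arbitrary capacities (Lemma~\ref{lem:ext}). The factor does not depend on the probabilities.
\item We show that these crude estimates suffice for exact optimization, because the resulting prediction needs only $O(m^2)$ corrections (Theorem~\ref{thm:rounds}).
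\end{itemize}

Several ingredients come from earlier work. The curve that we predict is a variant of the max central path \cite{ADLNV} and is related to the tropical central path \cite{ABGJ}. Rounding to an LP with small numbers follows Tardos \cite{Tardos}. Charging progress to events that cannot recur follows \cite{Tardos,Vavasis}. The stepsize rule is Megiddo's parametric search \cite{Megiddo}. The widest-path recursion is inspired by max-balanced flows \cite{Schneider}, and ordering the states by value, as in its analysis, is familiar from stochastic games \cite{Gimbert}.

\textbf{Notation:} Inequalities, minima and quotients of vectors are taken coordinatewise, with $\tau/0=\infty$ for $\tau>0$. The all-ones vector is $\one$. For a set $B$ of row indices, $A_B$ is the corresponding submatrix of $A$.

\section{Preliminaries}
\subsection{Problem description}
The MDP has a set $\cS$ of $n$ states and a set $\cA$ of $m$ state-action pairs. A pair $e$ belongs to a state $s(e)$, earns a reward $r_e\in\mathbb R$, and has a transition distribution $P_e$ on $\cS$. Every state has at least one pair, and $\gamma\in(0,1)$. To exclude trivial cases, let $m\ge2$ and $R_r:=\max_e|r_e|>0$.

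Define $A\in\mathbb R^{m\times n}$ by $(AV)_e=V(s(e))-\gamma\sum_jP_e(j)V(j)$. A deterministic policy $\pi$ selects one pair per state. The matrix $A_\pi$ has a nonnegative inverse, and the value of $\pi$ is $A_\pi^{-1}r_\pi$. Let $V^*$ be the optimal value, and let
\begin{equation}
\Delta=AV^*-r
\end{equation}
be the negative of the optimal advantage. We have $0\le\Delta_e\le2R_rH$. The optimal deterministic policies are exactly those that use only pairs with $\Delta_e=0$, and at least one exists \cite{Puterman}. It therefore suffices to find
\[
\cA^*=\{e\in\cA:\Delta_e=0\}.
\]

An algorithm is strongly polynomial if two conditions hold \cite{GLS}. First, its number of additions, subtractions, multiplications, divisions, comparisons and other elementary steps is bounded by a polynomial in $m$. Second, on rational input, all intermediate numbers have size polynomial in the input size. We use two classical facts.
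\begin{itemize}
\item A rational LP can be solved exactly, or declared infeasible, by a deterministic algorithm in time polynomial in its encoding length \cite{Khachiyan,GLS}.
\item Determinants and solutions of linear systems can be computed in strongly polynomial time \cite{Edmonds,GLS}.
\end{itemize}

\subsection{Occupancy approximation}
Start one copy of a policy from every state. Its expected discounted visits to the pairs form an \emph{occupancy} $x\ge0$ with $A^\top x=\one$. We also allow scaled-down occupancies and put
\[
\cX=\{x\ge0:\ A^\top x=t\one\ \text{ for some }t\in[0,1]\}.
\]
Since $A\one=(1-\gamma)\one$, every $x\in\cX$ satisfies $\one^\top x\le nH$.

For capacities $q\in(0,\infty]^m$, define the \emph{envelope} by
\[
\env(q)_e=\max\{x_e:\ x\in\cX,\ x\le q\}.
\]
The \emph{profile} of the MDP at accuracy $\tau>0$ is
\begin{equation}
\mu(\tau)=\env(\tau/\Delta).
\end{equation}
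We call $x\in\cX$ \emph{$\tau$-admissible} if $\Delta_ex_e\le\tau$ for all $e$. Thus $\mu_e(\tau)$ is the largest use of $e$ by a $\tau$-admissible vector.

\begin{remark}
The profile depends on the unknown vector $\Delta$. The algorithm tracks only its order of magnitude. This is enough, because $\mu_e(\tau)$ stays bounded away from zero as $\tau\to0$ exactly when $e\in\cA^*$ (Lemma~\ref{lem:profile}).
\end{remark}

\section{Extrapolation Based Actor-Critic for MDPs}
\subsection{Algorithm development}
We use the following constants, each of which has $O(n\log m)$ bits:
\begin{gather*}
M=(m+1)n,\qquad K=(M+1)^n,\qquad \kappa=576m^4,\qquad D=\kappa^2K,\\
W=4mD,\qquad R=m2^nW,\qquad \delta=1/(16mW^2).
\end{gather*}
The algorithm maintains an accuracy $\tau$, a positive vector $u\ge\Delta$, and a set $F\subseteq\cA$ of \emph{frozen} pairs. Its working hypothesis is that $\Delta_e\approx u_e$ on $F$ and that $\Delta_e$ is negligible outside $F$.

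\textbf{Outer optimization.}~The actor estimates the profile that this hypothesis implies. Add to $\cS$ a node $0$, and give it a single pair, also called $0$. For $e\in\cA$, define the rates
\[
Q_e(0)=1-\gamma,\qquad Q_e(s(e))=0,\qquad Q_e(j)=\gamma P_e(j)\quad(j\in\cS\setminus\{s(e)\}).
\]
Put $Q_0(0)=0$ and $Q_0(j)=1$ for $j\in\cS$. Each $(e,j)$ with $Q_e(j)>0$ is an \emph{arc} from $s(e)$ to $j$. There are at most $M$ arcs, and they form a strongly connected graph.

Let $y$ be a positive vector indexed by $\cA\cup\{0\}$. Give the arc $(e,j)$ the \emph{width} $y_eQ_e(j)$. For $j\ne s$, let $\beta_y(j,s)$ be the maximum, over directed paths from $j$ to $s$, of the smallest width on the path. Given capacities $q$, start from $y^0_0=1$ and $y^0_e=\min\{q_e,nH\}$ for $e\in\cA$, and iterate
\begin{equation}\label{eq:rec}
y^{k+1}_e=\min\Big\{y^k_e,\ \min_{j:\,Q_e(j)>0}\frac{\beta_{y^k}(j,s(e))}{Q_e(j)}\Big\},\qquad e\in\cA\cup\{0\}.
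\end{equation}
The recursion expresses that flow sent along an arc must be able to return. Let $\ext(q)$ be the restriction of $y^n$ to $\cA$. The \emph{prediction} is the positive vector
\begin{equation}\label{eq:pred}
p(\tau)=\ext(q(\tau)),\qquad
q_e(\tau)=\begin{cases}\tau/u_e,&e\in F,\\ \infty,&e\notin F.\end{cases}
\end{equation}

\textbf{Inner optimization.}~Given $\tau$ and a vector $p>0$, the critic looks for an occupancy $x$ and a value function $V$ that certify an estimate of $\mu(\tau)$.

It first selects a basis. For $k=1,\dots,n$, let $e_k$ be the first pair $e$ that maximizes
\begin{equation}\label{eq:pivot}
p_e\,\big|\det A[e_1,\dots,e_{k-1},e;\,1,\dots,k]\big|,
\end{equation}
where the brackets list rows and columns. Put $B=\{e_1,\dots,e_n\}$ and $N=\cA\setminus B$. Appendix~\ref{app:critic} shows that $A_B$ is invertible. Define
\begin{equation}\label{eq:tab}
\begin{gathered}
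T=\diag(p_N)A_NA_B^{-1}\diag(p_B)^{-1},\qquad b=\diag(p_B)^{-1}A_B^{-\top}\one,\\
c=\tau^{-1}\diag(p_N)(A_NA_B^{-1}r_B-r_N).
\end{gathered}
\end{equation}
Use the scaled variables $\xi_e=x_e/p_e$ and $\zeta_e=p_ew_e/\tau$. The conditions that $A^\top x=\one$ and that $w=AV-r$ for some $V$ are then equivalent to
\begin{equation}\label{eq:aff}
\xi_B=b-T^\top\xi_N,\qquad \zeta_N=c+T\zeta_B.
\end{equation}
They imply
\begin{equation}\label{eq:G}
G:=x^\top w/\tau=\xi^\top\zeta=b^\top\zeta_B+c^\top\xi_N.
\end{equation}
Hence $\xi$, $\zeta$ and $G$ are affine functions of the free vector $\theta=(\xi_N,\zeta_B)\in\mathbb R^m$. The critic proceeds as follows, where $\bot$ denotes failure.
\begin{enumerate}
\item If an entry of $T$, $b$ or $c$ exceeds $R$ in absolute value, return $\bot$. Otherwise, round every entry down to a multiple of $\delta$ by binary search. Let $\tilde\xi,\tilde\zeta,\tilde G$ be the affine functions of $\theta$ with these rounded coefficients.
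\item Let $\cP$ be the polytope of all $\theta$ for which $\tilde G(\theta)\le m+1$ and all $2m$ coordinates of $(\tilde\xi(\theta),\tilde\zeta(\theta))$ lie in $[1/(2W),2W]$. If $\cP$ is empty, return $\bot$. Otherwise, maximize each of these coordinates over $\cP$, and let $\bar\theta$ be the average of the $2m$ maximizers.
\item If $\tilde\xi_e(\bar\theta)\tilde\zeta_e(\bar\theta)\ge1/(8m^2)$ for all $e$, return the vector $z$ with $z_e=p_e\tilde\xi_e(\bar\theta)/(4m)$. Otherwise, return $\bot$.
\end{enumerate}
Steps 2 and 3 solve LPs whose encoding length is polynomial in $m$, whatever the MDP.

\textbf{Stepsize selection.}~An estimate $z$ at accuracy $\tau$ can contradict the hypothesis in two ways:
\begin{subequations}
\begin{align}
\text{a \emph{release event}:}&\quad z_eu_e>\kappa\tau\ \text{ for some }e\in F;\label{eq:release}\\
\text{a \emph{reset event}:}&\quad p_f(\tau)>\kappa Kz_f\ \text{ for some }f\in\cA.\label{eq:reset}
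\end{align}
\end{subequations}
The procedure \textsc{Test}$(\tau)$ computes $p(\tau)$ and calls the critic on $(\tau,p(\tau))$. It \emph{passes} if the critic returns a vector and neither event occurs. Otherwise, it \emph{fails}.

The procedure \textsc{Search}$(\tau_0)$ keeps $u$ and $F$ fixed. It sets $(\lo,\hi)=(0,\tau_0)$ and runs \textsc{Test} with a symbolic $\tau\in(\lo,\hi)$. As Lemma~\ref{lem:search} shows, the outcome of each comparison changes at no more than one positive threshold $\tau'$. If $\tau'\in(\lo,\hi)$, the procedure runs \textsc{Test}$(\tau')$ numerically. It sets $\hi=\tau'$ after a pass and $\lo=\tau'$ after a failure. The comparison now has a single outcome on $(\lo,\hi)$, and the symbolic run continues. At the end, there are three cases.
\begin{itemize}
\item[(a)] The symbolic run passes and $\lo=0$. The search reports the set of pairs $e$ for which $p_e(\tau)$ is constant on $(0,\hi)$.
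\item[(b)] The symbolic run passes and $\lo>0$. The search returns the accuracy $\lo$.
\item[(c)] The symbolic run fails. The search returns the accuracy $\max\{\lo,\hi/2\}$.
\end{itemize}
The outcome of \textsc{Test} need not be monotone in $\tau$. Algorithm~\ref{alg} gives the complete method.

\begin{algorithm}[htb]
\caption{E-A2C Algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $u=2R_rH\one$, $F=\cA$, $\tau=2nR_rH^2$
\Loop
\State Run \textsc{Search}$(\tau)$. In case (a), output the reported set and stop. Otherwise, replace $\tau$ by the returned accuracy.
\State Let $z$ be the output of the critic on $(\tau,p(\tau))$. \label{line:z}
\While{an event occurs for this $z$ and the current $u$, $F$ and $p(\tau)$}
\If{\eqref{eq:release} hol for some $e\in F$}
\State $F\gets F\setminus\{e\}$ \Comment{release}
\Else
\State $u\gets\min\{u,\tau/z\}$ and $F\gets\cA$ \Comment{reset}
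\EndIf
\State Recompute $p(\tau)$ by \eqref{eq:pred}.
\EndWhile
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
The analysis needs no assumption on ergodicity, mixing or nondegeneracy. We begin with the elementary properties of the profile.

\begin{lemma}\label{lem:profile}
The following statements hold.
\begin{enumerate}
\item[(i)] The maps $\env$ and $\ext$ are positive and nondecreasing. For $\lambda\ge1$, they satisfy $\env(\lambda q)\le\lambda\env(q)$ and $\ext(\lambda q)\le\lambda\ext(q)$.
\item[(ii)] We have $\Delta_e\mu_e(\tau)\le\tau$ for all $e$, and $\mu_e(\tau)\ge1$ for $e\in\cA^*$.
\item[(iii)] Let $x$ be an occupancy, and let $w=AV-r\ge0$. Suppose that $x^\top w\le a\tau$ and that $x_ew_e\ge\tau/a'$ for all $e$, where $a,a'\ge1$. Then
\[
x/a\le\mu(\tau)\le a'(m+a)x.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:profile}.
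\end{IEEEproof}

The next lemma is where the Markov structure is essential. The recursion \eqref{eq:rec} need not have reached a fixed point after $n$ rounds, but it already has the right order of magnitude.

\begin{lemma}\label{lem:ext}
For all capacities $q$,
\begin{equation}\label{eq:ext}
\env(q)/K\le\ext(q)\le K\env(q).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ext}.
\end{IEEEproof}

The critic never returns a wrong estimate, and it succeeds whenever the prediction is roughly correct.

\begin{lemma}\label{lem:critic}
For any $\tau>0$ and $p>0$, a vector $z$ returned by the critic satisfies
\begin{equation}\label{eq:valid}
z\le\mu(\tau)\le\kappa z.
\end{equation}
If $p/(2D)\le\mu(\tau)\le2Dp$, then the critic returns a vector.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:critic}.
\end{IEEEproof}

For given $u$ and $F$, call $\tau$ \emph{tracked} if
\begin{equation}\label{eq:tracked}
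p(\tau)/D\le\mu(\tau)\le Dp(\tau).
\end{equation}
We now describe what the events reveal about $\Delta$.

\begin{lemma}\label{lem:event}
Suppose that $u\ge\Delta$ and that $z$ satisfies \eqref{eq:valid}. Then $\tau/z\ge\Delta$, and the following statements hold.
\begin{enumerate}
\item[(i)] If neither event occurs, then $\tau$ is tracked.
\item[(ii)] If a release event occurs at $e$, then $u_e>\kappa\Delta_e$.
\item[(iii)] If a reset event occurs, then $\tau/z_e\le\kappa\Delta_e$ for some $e\notin F$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:event}.
\end{IEEEproof}

A search that starts from a tracked accuracy either solves the MDP or finds an event.

\begin{lemma}\label{lem:search}
In a symbolic run of \textsc{Test}, the outcome of each comparison changes at no more than one positive threshold. Suppose that $u\ge\Delta$ and that $\tau_0$ is tracked. Then \textsc{Search}$(\tau_0)$ either reports $\cA^*$, or returns an accuracy at which the critic returns a vector and an event occurs.
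\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:search}.
\end{IEEEproof}

These lemmas bound the number of outer iterations.

\begin{theorem}\label{thm:rounds}
For every discounted MDP, Algorithm~\ref{alg} outputs $\cA^*$ after at most $(m+1)^2$ searches.
\end{theorem}
\begin{IEEEproof}
Call a pair \emph{settled} if $u_e\le\kappa\Delta_e$. The algorithm does not know which pairs are settled. Since $u$ never increases, a settled pair remains settled.

\textbf{Step 1: Invariants.}
We claim that $u\ge\Delta$ throughout, and that every search starts from a tracked accuracy. Initially, $u\ge\Delta$, and both $\tau/u$ and $\tau/\Delta$ are at least $nH\one$. Neither capacity vector restricts $\cX$. Hence $\mu(\tau)=\env(q(\tau))$, and $\tau$ is tracked by Lemma~\ref{lem:ext}.

Suppose that the claim holds at the start of a search that does not stop the algorithm. By Lemmas~\ref{lem:critic} and~\ref{lem:search}, line~\ref{line:z} produces a vector satisfying \eqref{eq:valid}. That condition does not involve $u$ or $F$, so it holds throughout the while loop. By Lemma~\ref{lem:event}, a reset preserves $u\ge\Delta$, and $\tau$ is tracked when the while loop ends.

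\textbf{Step 2: Number of resets.}
A pair leaves $F$ only through a release. At that moment, it is unsettled by Lemma~\ref{lem:event}(ii). The vector $u$ does not change until the next reset, which restores $F=\cA$. Thus every pair outside $F$ is unsettled. By Lemma~\ref{lem:event}(iii), each reset settles one of these pairs. There are therefore at most $m$ resets.

\textbf{Step 3: Number of searches.}
The resets divide the run into at most $m+1$ periods, each with at most $m$ releases. Hence there are at most $m(m+2)$ updates in total. By Lemma~\ref{lem:search}, each search either reports $\cA^*$ or is followed by an update. The number of searches is at most $m(m+2)+1=(m+1)^2$.
\end{IEEEproof}

Theorem~\ref{thm:rounds} leaves two things to control: the work in a search, and the size of the numbers passed from one search to the next.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is deterministic and strongly polynomial. Consequently, an optimal policy and the exact value $V^*$ of any discounted MDP can be computed in $m^{O(1)}$ operations, independently of $\gamma$, $P$ and $r$, and in polynomial space on rational input.
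\end{theorem}
\begin{IEEEproof}
Call a nonzero number \emph{basic} if it is a rate $Q_e(j)$, an integer with $m^{O(1)}$ bits, or a minor of
\begin{equation}\label{eq:border}
\begin{pmatrix}A&r\\ \one^\top&0\end{pmatrix}.
\end{equation}
A \emph{monomial of length $\ell$} is a signed product of at most $\ell$ basic numbers and reciprocals of basic numbers. We store a monomial as its list of factors. It is \emph{short} if its length is $O(n)$. By Cramer's rule, every nonzero entry of $A_NA_B^{-1}$, $A_B^{-\top}\one$ and $A_NA_B^{-1}r_B-r_N$ is a monomial of length two.

\textbf{Step 1: Number of comparisons.}
Each round of \eqref{eq:rec} takes $O(n^3+mn)$ comparisons, using the Floyd--Warshall algorithm for widest paths. Selecting the basis takes $O(mn)$ comparisons. Rounding takes $O(n\log m)$ comparisons for each of $O(mn)$ entries. Checking the events takes $O(m)$ comparisons. One test therefore makes
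\[
C=O(n^4+mn^2\log m)
\]
comparisons that involve the input. The rest of the test works on the rounded data and takes $m^{O(1)}$ bit operations. In particular, $z_e/p_e$ is a ratio of two basic integers. A search consists of one symbolic test and at most $C$ numerical tests.

\textbf{Step 2: Form of the thresholds.}
Each round of \eqref{eq:rec} either copies an earlier entry or multiplies one by a ratio of two rates. Thus every quantity in that recursion, including $p_e(\tau)$, has the form
\begin{equation}\label{eq:form}
d\qquad\text{or}\qquad d\,\tau/u_f,
\end{equation}
where $d$ is short and $f\in F$. A comparison with zero does not depend on $\tau$. Once the rounded data are fixed, neither does \eqref{eq:reset}. After clearing positive denominators, the remaining comparisons are of three kinds.
\begin{itemize}
\item The recursion, the choice of basis, and the checking and rounding of $T$ and $b$ compare two quantities of the form \eqref{eq:form}.
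\item The checking and rounding of $c$ compare such a quantity with $\tau$.
\item Condition \eqref{eq:release} compares such a quantity with $\tau/u_e$.
\end{itemize}
In each case, $\tau$ either cancels or appears on only one side. Every threshold is therefore a short monomial, or a short monomial times a single entry of $u$.

\textbf{Step 3: Size of the numbers.}
The initial values of $\tau$ and $u_e$ are short. Suppose that they have length at most $\ell$ when a search starts. The returned accuracy is a threshold, half a threshold, or half the starting accuracy. Its length is at most $\ell+O(n)$.

By \eqref{eq:form}, each $\tau/z_e$ is a short monomial times either the new accuracy or one old entry of $u$. Its length is also at most $\ell+O(n)$. By Theorem~\ref{thm:rounds}, all monomials in the run have length $O(nm^2)$.

Every comparison involving the input thus reduces to finding the signs of basic numbers and of a difference of two products of $O(nm^2)$ basic numbers. This takes strongly polynomial time. Together with Step 1 and Theorem~\ref{thm:rounds}, this proves the first assertion. Finally, choosing one pair of $\cA^*$ at each state gives an optimal policy $\pi$, and $V^*=A_\pi^{-1}r_\pi$.
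\end{IEEEproof}

Because the bound does not depend on $\gamma$, the algorithm can be run with $\gamma$ infinitesimally close to one. A policy is \emph{Blackwell optimal} if it is optimal for all $\gamma$ in some interval $(\gamma_0,1)$. Such policies were known to be computable in weakly polynomial time \cite{Grand}, and in strongly polynomial time for deterministic MDPs \cite{Mukherjee}. We use the symbolic ordering of rational functions from \cite{Hordijk,Mukherjee}.

\begin{corollary}\label{cor}
A Blackwell-optimal policy of any finite MDP can be computed in strongly polynomial time. The same holds for an optimal policy under each of the following criteria:
\begin{enumerate}
\item[(i)] the average reward, with no restriction on the chain structure;
\item[(ii)] the maximal or minimal probability of reaching a set of states;
\item[(iii)] the total reward, when all rewards have the same sign, or when every policy almost surely reaches an absorbing state with reward zero.
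\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Treat $\gamma$ as an indeterminate. Every basic number is a polynomial in $1-\gamma$ of degree at most $n$. Its coefficients can be found in strongly polynomial time by interpolation.

By the proof of Theorem~\ref{thm:main}, the algorithm accesses its input only through the signs of basic numbers and of differences of products of polynomially many basic numbers. Each such expression is a polynomial of degree $m^{O(1)}$. Expanding it takes $m^{O(1)}$ operations. For rational input, its coefficients have polynomial size, as is seen by clearing the input denominators. Answer each sign query with the sign of the lowest nonzero coefficient, or with zero for the zero polynomial.

Any finite sequence of these answers is correct for all real $\gamma<1$ sufficiently close to one. The symbolic run therefore obeys the bounds of Theorems~\ref{thm:rounds} and~\ref{thm:main}, and its output equals $\cA^*$ for all such $\gamma$. This gives a Blackwell-optimal policy.

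Under criteria (i) and (iii), an optimal deterministic stationary policy exists \cite{Puterman}. The average reward of such a policy $\pi$ is $\lim_{\gamma\to1}(1-\gamma)A_\pi^{-1}r_\pi$. In case (iii), its total reward is $\lim_{\gamma\to1}A_\pi^{-1}r_\pi$, which may be infinite. A Blackwell-optimal policy maximizes both limits. For (ii), make the target states absorbing with reward $1$ or $-1$, set all other rewards to zero, and apply (i).
\end{IEEEproof}

Theorem~\ref{thm:main} removes the dependence on $H$ in \cite{Ye11,Scherrer} and on $\log H$ in \cite{Ye05}. It also removes the restriction to deterministic transitions in \cite{PT,Post}. It is consistent with the lower bound of \cite{Kaul}, because E-A2C does not follow the central path. The recursion \eqref{eq:rec} describes the predicted curve compactly, however many linear pieces it has, and a search inspects only polynomially many of them.

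The result concerns planning in a known finite model. It gives no sample bound in the setting of \cite{Dong}, and the degree of our polynomial is too large for practical use.

\appendices
\section{Proof of Lemma \ref{lem:profile}}\label{app:profile}
(i) The uniformly random policy has a positive occupancy, and a small multiple of it satisfies any given capacities. Hence $\env(q)>0$. Monotonicity of $\env$ is immediate. If $x\in\cX$ and $x\le\lambda q$, then $x/\lambda\in\cX$ and $x/\lambda\le q$, which gives the inequality for $\env$.

The map $y^k\mapsto y^{k+1}$ in \eqref{eq:rec} is nondecreasing and positively homogeneous. It preserves positivity because the graph is strongly connected. Replacing $q$ by $\lambda q$ increases each entry of $y^0$ by a factor of at most $\lambda$. The claims for $\ext$ follow.

(ii) The first inequality holds by definition. For $e\in\cA^*$, take an optimal deterministic policy $\pi$ that uses $e$, and let $P_\pi$ be its transition matrix. Its occupancy is supported on $\cA^*$, so it is $\tau$-admissible for every $\tau$. Moreover, $x_\pi=\sum_{k\ge0}(\gamma P_\pi^\top)^k\one\ge\one$.

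(iii) For an optimal deterministic policy $\pi$, we have $V-V^*=A_\pi^{-1}w_\pi\ge0$. Since $w-\Delta=A(V-V^*)$, every $y$ with $A^\top y=t\one$ satisfies
\begin{equation}\label{eq:gap}
w^\top y=\Delta^\top y+t\,\one^\top(V-V^*).
\end{equation}
Taking $y=x$ shows that both $\Delta^\top x$ and $\one^\top(V-V^*)$ are at most $a\tau$. Thus $x/a$ is $\tau$-admissible, which gives the lower bound. For any $\tau$-admissible $y$, \eqref{eq:gap} gives $w^\top y\le(m+a)\tau$. Therefore
\[
y_e\le(m+a)\tau/w_e\le a'(m+a)x_e.
\]

\section{Proof of Lemma \ref{lem:ext}}\label{app:ext}
In this appendix, vectors are indexed by $\cA\cup\{0\}$. Call $x\ge0$ a \emph{circulation} if the arc flows $x_eQ_e(j)$ are balanced at every node. Balance at the nodes of $\cS$ says that $A^\top x_{\cA}=x_0\one$, and it implies balance at node $0$. Hence, for $f\in\cA$,
\begin{equation}\label{eq:circ}
\env(q)_f=\max\{x_f:\ x\text{ is a circulation},\ x\le y^0\}.
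\end{equation}

\subsection{Analysis of the Lower Bound}
Let $x\le y^0$ be a circulation. We prove by induction that $x\le M^ky^k$.

Fix an arc $(e,j)$, and put $\beta=\beta_{y^k}(j,s(e))$. Let $Z$ be the set of nodes reachable from $j$ along arcs of $y^k$-width greater than $\beta$. Then $j\in Z$ and $s(e)\notin Z$. Every arc leaving $Z$ has width at most $\beta$, so it carries flow at most $M^k\beta$. The flow into $Z$ equals the flow out of $Z$, and it includes the flow on $(e,j)$. Consequently,
\[
x_eQ_e(j)\le M^{k+1}\beta.
\]
Together with $x_e\le M^ky^k_e$, this proves $x\le M^{k+1}y^{k+1}$. Taking $k=n$ gives $\env(q)\le K\ext(q)$.

\subsection{Analysis of the Upper Bound}
Fix $f\in\cA$, and put $\Lambda=\env(q)_f$. LP duality for \eqref{eq:circ} gives multipliers $\psi\ge0$ and a potential $h$ on the nodes such that $\psi^\top y^0=\Lambda$ and
\begin{equation}\label{eq:dual}
\mathbb I\{e=f\}+\sum_jQ_e(j)\big[h(s(e))-h(j)\big]\le\psi_e,\qquad e\in\cA\cup\{0\}.
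\end{equation}
Order the nodes as $v_1,\dots,v_{n+1}$ so that $h$ is nonincreasing. For $i=1,\dots,n$, let
\[
Z_i=\{v_1,\dots,v_i\},\qquad g_i=h(v_i)-h(v_{i+1})\ge0.
\]
Up to an additive constant, $h(v)=\sum_ig_i\mathbb I\{v\in Z_i\}$. Write $Q_e(Z)=\sum_{j\in Z}Q_e(j)$. Then \eqref{eq:dual} becomes
\begin{equation}\label{eq:levels}
\mathbb I\{e=f\}+\sum_{i:\,s(e)\in Z_i}g_iQ_e(Z_i^c)\ \le\ \psi_e+\sum_{i:\,s(e)\notin Z_i}g_iQ_e(Z_i).
\end{equation}
All terms in \eqref{eq:levels} are nonnegative. Define the total widths leaving and entering $Z_i$ by
\[
\Out_i(y)=\sum_{e:\,s(e)\in Z_i}y_eQ_e(Z_i^c),\qquad
\In_i(y)=\sum_{e:\,s(e)\notin Z_i}y_eQ_e(Z_i).
\]

Fix $i$ and a vector $0\le y\le y^0$. If $s(e)\in Z_i$, the sum on the right of \eqref{eq:levels} contains only indices smaller than $i$. Keep only the term with index $i$ on the left, multiply by $y_e$, and sum over these pairs $e$. This gives the triangular inequality
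\begin{equation}\label{eq:tri}
g_i\Out_i(y)\le\Lambda+\sum_{l<i}g_l\In_l(y).
\end{equation}

Next, let $(e,j)$ be an arc entering $Z_i$. Every path from $j$ to $s(e)$ contains an arc leaving $Z_i$. Hence \eqref{eq:rec} gives
\[
y^i_eQ_e(j)\le\beta_{y^{i-1}}(j,s(e))\le\Out_i(y^{i-1}).
\]
Summing over the at most $M$ arcs entering $Z_i$, we obtain
\begin{equation}\label{eq:inout}
\In_i(y^i)\le M\Out_i(y^{i-1}).
\end{equation}

Put $\Lambda_i=\Lambda+\sum_{l\le i}g_l\In_l(y^l)$, with $\Lambda_0=\Lambda$. The iterates are nonincreasing, so \eqref{eq:tri} with $y=y^{i-1}$ gives $g_i\Out_i(y^{i-1})\le\Lambda_{i-1}$. By \eqref{eq:inout}, $\Lambda_i\le(M+1)\Lambda_{i-1}$. Thus $\Lambda_n\le K\Lambda$.

Finally, multiply \eqref{eq:levels} for $e=f$ by $y^n_f$. This yields
\[
y^n_f\le\Lambda+\sum_{i=1}^ng_i\In_i(y^n)\le\Lambda_n\le K\Lambda,
\]
which is the upper bound in \eqref{eq:ext}.

\section{Proof of Lemma \ref{lem:critic}}\label{app:critic}
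\subsection{Analysis of the Basis and the Rounding}
The matrix $\diag(p)A$ has rank $n$. Apply column elimination to it as follows. At step $k$, select an entry of largest absolute value in column $k$, divide the column by that entry, and use the column to clear the selected row in all later columns. The selected entry is nonzero because column operations preserve the rank.

By the Schur complement formula, the absolute values of the entries of column $k$ at that step are proportional to \eqref{eq:pivot}. The selected rows are therefore $e_1,\dots,e_n$.

The result is a matrix $L=\diag(p)AU$ with $U$ invertible. Its entries lie in $[-1,1]$, and $L_B$ is unit lower triangular. In particular, $A_B$ is invertible. By forward substitution, each column of $L_B^{-1}$ has $\ell_1$ norm at most $2^{n-1}$. Since $T=L_NL_B^{-1}$, we obtain
\begin{equation}\label{eq:Tbound}
|T_{ef}|\le2^{n-1}.
\end{equation}

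For $\theta\in[0,2W]^m$, rounding changes each of $\xi_e(\theta)$, $\zeta_e(\theta)$ and $G(\theta)$ by at most
\begin{equation}\label{eq:err}
\delta(1+2mW)\le1/(4W).
\end{equation}
This bound applies on $\cP$, because the coordinates of $\theta$ are among those of $(\tilde\xi,\tilde\zeta)$.

\subsection{Analysis of a Returned Estimate}
Suppose that the critic returns $z$. Then $\bar\theta\in\cP$. By \eqref{eq:err}, each exact coordinate of $(\xi(\bar\theta),\zeta(\bar\theta))$ lies between $1/2$ and $3/2$ times its rounded value.

Put $x_e=p_e\xi_e(\bar\theta)$ and $w_e=\tau\zeta_e(\bar\theta)/p_e$. By \eqref{eq:aff}, $x$ is an exact occupancy, and $w=AV-r>0$ for some $V$. Moreover,
\[
x^\top w\le(m+2)\tau\le2m\tau,\qquad x_ew_e\ge\frac{\tau}{32m^2},\qquad 2mz\le x\le6mz.
\]
Lemma~\ref{lem:profile}(iii), with $a=2m$ and $a'=32m^2$, gives
\[
z\le x/(2m)\le\mu(\tau)\le96m^3x\le\kappa z.
\]

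\subsection{Analysis of an Accurate Prediction}
Suppose that $p/(2D)\le\mu(\tau)\le2Dp$. The occupancies form a compact polytope that contains a positive vector. Hence $r^\top x+\tau\sum_e\log x_e$ has a positive maximizer $x^\circ$ on this polytope. The Lagrange conditions give a vector $w^\circ=AV^\circ-r$ with $x^\circ_ew^\circ_e=\tau$ for all $e$.

Lemma~\ref{lem:profile}(iii), with $a=m$ and $a'=1$, gives $\mu(\tau)/(2m)\le x^\circ\le m\mu(\tau)$. The corresponding scaled variables therefore satisfy
\[
\xi^\circ_e\zeta^\circ_e=1,\qquad \xi^\circ_e,\zeta^\circ_e\in[1/W,W],\qquad G(\theta^\circ)=m.
\]
By \eqref{eq:aff} and \eqref{eq:Tbound}, all entries of $T$, $b$ and $c$ have absolute value at most $W+m2^{n-1}W\le R$. Thus step 1 of the critic does not fail.

By \eqref{eq:err}, $\theta^\circ\in\cP$, so step 2 does not fail. Each rounded coordinate at $\theta^\circ$ is at least $3/4$ of the exact one. All rounded coordinates are positive on $\cP$, so averaging the $2m$ maximizers gives
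\[
\tilde\xi_e(\bar\theta)\ge\frac{3\xi^\circ_e}{8m},\qquad
\tilde\zeta_e(\bar\theta)\ge\frac{3\zeta^\circ_e}{8m}.
\]
Their product is at least $9/(64m^2)\ge1/(8m^2)$, and step 3 returns a vector.

\section{Proof of Lemma \ref{lem:event}}\label{app:event}
Write $p=p(\tau)$, $q=q(\tau)$ and $\mu=\mu(\tau)$. By \eqref{eq:valid} and Lemma~\ref{lem:profile}(ii), $\Delta_ez_e\le\tau$ for all $e$. This proves $\tau/z\ge\Delta$.

(i) Since no release event occurs, $\mu_e\le\kappa z_e\le\kappa^2q_e$ for $e\in F$. Outside $F$, we have $q_e=\infty$. Thus every $\tau$-admissible vector is at most $\kappa^2q$. By Lemmas~\ref{lem:profile}(i) and~\ref{lem:ext},
\[
\mu\le\env(\kappa^2q)\le\kappa^2\env(q)\le\kappa^2Kp=Dp.
\]
Since no reset event occurs, we also have $p\le\kappa Kz\le D\mu$.

(ii) Condition \eqref{eq:release} gives $u_e>\kappa\tau/z_e\ge\kappa\Delta_e$.

(iii) Let $f$ satisfy \eqref{eq:reset}. By Lemma~\ref{lem:ext},
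\[
\env(q)_f\ge p_f/K>\kappa z_f\ge\mu_f.
\]
Hence some $y\in\cX$ with $y\le q$ is not $\tau$-admissible. Put $\lambda=\max_{e'}\Delta_{e'}y_{e'}/\tau>1$, and let $e$ attain this maximum.

Every $e'\in F$ satisfies $\Delta_{e'}y_{e'}\le u_{e'}q_{e'}=\tau$, so $e\notin F$. The vector $y/\lambda$ is $\tau$-admissible. Therefore
\[
\kappa z_e\ge\mu_e\ge y_e/\lambda=\tau/\Delta_e,
\]
which proves the claim.

\section{Proof of Lemma \ref{lem:search}}\label{app:search}
Once the outcomes of the earlier comparisons are fixed, each quantity in \eqref{eq:rec} and \eqref{eq:pivot} has the form $\alpha$ or $\alpha\tau$, with $\alpha$ independent of $\tau$. Each entry in \eqref{eq:tab} has the form $\alpha\tau^k$ with $k\in\{-1,0,1\}$, and it is compared only with constants. After rounding, $\bar\theta$ does not depend on $\tau$. Both sides of \eqref{eq:release} and \eqref{eq:reset} then have the form $\alpha$ or $\alpha\tau$. For $\tau>0$, every comparison is thus the sign of an affine function of $\tau$. This proves the first assertion.

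Every accuracy that passes \textsc{Test} is tracked, by Lemmas~\ref{lem:critic} and~\ref{lem:event}(i). Throughout the search, therefore, $\hi$ is tracked, and $\lo$ is zero or fails \textsc{Test}. The interval $(\lo,\hi)$ remains nonempty. At the end, all its points follow the same branch of \textsc{Test}.

In case (a), \eqref{eq:tracked} holds on $(0,\hi)$. On this interval, each $p_e(\tau)$ equals $\alpha_e$ or $\alpha_e\tau$ for a fixed $\alpha_e>0$. In the first case, $\mu_e(\tau)\ge\alpha_e/D$ for arbitrarily small $\tau$, so $\Delta_e=0$ by Lemma~\ref{lem:profile}(ii). In the second case, $\mu_e(\tau)\to0$, so $e\notin\cA^*$ by the same lemma. The reported set is $\cA^*$.

In cases (b) and (c), the returned accuracy $\tau$ fails \textsc{Test}, since it is either a positive $\lo$ or a point of an interval on which the test fails. There is also a tracked accuracy $\tau'\in[\tau,2\tau]$. In case (b), take a point slightly above $\lo$. In case (c), take $\hi$. Lemma~\ref{lem:profile}(i) now gives
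\[
\mu(\tau)\le\mu(\tau')\le Dp(\tau')\le2Dp(\tau),\qquad
p(\tau)\le p(\tau')\le D\mu(\tau')\le2D\mu(\tau).
\]
By Lemma~\ref{lem:critic}, the critic returns a vector at $\tau$. Since \textsc{Test}$(\tau)$ fails, an event occurs.

\end{document}
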